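\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}

\title{A Short Proof that $3\times 3$ Matrices Can Be Multiplied with 23 Multiplications and 58 Additions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Strassen's algorithm multiplies $2\times2$ matrices with seven multiplications, and Winograd's variant of it needs only 15 additions. For $3\times3$ matrices, Mårtensson, Stankovski Wagner and Stapleton showed that 23 multiplications and 59 additions suffice, with no change of basis. The count has since dropped to 55. These schemes come from computer searches and are verified by multiplying everything out.

We give a short proof by hand of the 59-addition result, with one addition to spare. Winograd's algorithm takes care of a $2\times2$ corner of the product. Two of its seven products are then reused to compute the remaining row and column, and four short calculations show that this is correct. The resulting algorithm has 23 multiplications and 58 additions, uses no change of basis, and works over every associative ring.
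\end{abstract}

\section{Introduction}
Strassen~\cite{Strassen} discovered in 1969 that seven multiplications are enough to multiply two $2\times2$ matrices. His algorithm has 18 additions, where a subtraction counts as an addition. A variant due to Winograd has 15, see~\cite{Probert}. The numbers of multiplications and additions are called the rank and the arithmetic complexity of the algorithm.

Hopcroft and Kerr~\cite{HK} multiplied a $3\times2$ matrix by a $2\times3$ matrix with rank 15. With nine more products this gives rank 24 for $3\times3$ matrices. Laderman~\cite{Laderman} reached rank 23 in 1976.

The arithmetic complexity at rank 23 has fallen quickly in recent years. Mårtensson and Stankovski Wagner~\cite{MS} brought Laderman's algorithm down to 62 additions, Stapleton~\cite{Stapleton} found a scheme with 60, and together the three obtained 59~\cite{MSS}. Perminov~\cite{Perminov} reached 58, Sun~\cite{Sun} 56, and Karunaratne and Idamekorala~\cite{KI} 55; see also Sidebottom~\cite{Sidebottom}. If changes of basis are not charged for, as proposed by Karstadt and Schwartz~\cite{KS}, then 51 additions suffice~\cite{SP}.

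As far as we know, all earlier proofs of a bound of 59 or less consist of a program found by computer, to be checked by expansion, or equivalently through the 729 Brent equations~\cite{Brent}. For Table~1 of~\cite{MSS}, the expansion has 345 signed monomials, which must cancel down to 27. Sedoglavic~\cite{Sedoglavic} gave a structural explanation of Laderman's algorithm in terms of Strassen's, but the best count we know for that algorithm is 62.

In this work we aim at a simple proof rather than a new record. The following statement contains the result of~\cite{MSS}.

\begin{theorem}
Over any associative ring, two $3\times3$ matrices can be multiplied by a bilinear algorithm with 23 multiplications and 58 additions. The algorithm uses no change of basis, no multiplication by constants and no separate negations.
\end{theorem}

Bilinear means that each multiplication has a linear form in the entries of $\mathbf A$ on the left and a linear form in the entries of $\mathbf B$ on the right, and that the outputs are linear combinations of these products. We write
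\[
\begin{pmatrix}
C_{11}&C_{12}&C_{13}\\ C_{21}&C_{22}&C_{23}\\ C_{31}&C_{32}&C_{33}
\end{pmatrix}
=\mathbf{C}=\mathbf{A}\mathbf{B}=
\begin{pmatrix}
a_1&b_1&c_1\\ a_2&b_2&c_2\\ a_3&b_3&c_3
\end{pmatrix}
\begin{pmatrix}
x_1&x_2&x_3\\ y_1&y_2&y_3\\ z_1&z_2&z_3
\end{pmatrix},
\]
so that
\[
C_{ij}=P_{ij}+c_iz_j,\qquad\text{where}\quad P_{ij}=a_ix_j+b_iy_j .
\]

The algorithm has two parts. Table~\ref{tab:corner} computes the \emph{corner} $i,j\le2$. It is Winograd's algorithm for the four $P_{ij}$, up to signs, followed by adding the four products $c_iz_j$. Table~\ref{tab:border} computes the \emph{border}, that is, the other five entries.

The idea is as follows. Fifteen products are enough for all nine $P_{ij}$, as in~\cite{HK}, so one of the nine products $c_iz_j$ has to be avoided. In a few of the fifteen products we replace $a_3$ by $a_3+c_3$ and $x_3$ by $x_3-z_3$. This makes $c_3z_3$ appear in $C_{33}$ by itself. The side effects are multiples of $c_3$ in the third row and multiples of $z_3$ in the third column. Each of them is corrected inside the product $c_3z_j$ or $c_iz_3$ that the entry needs anyway.

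We arrived at the algorithm by taking apart the scheme of~\cite{MSS} and rebuilding it around the constructions of Winograd and of Hopcroft and Kerr. The split $23=15+8$ and the way the last product is saved are implicit in that scheme: deleting the first rows of $\mathbf A$ and $\mathbf C$ leaves 15 of its products. The scheme of~\cite{SP} has such a split too. Our contribution is the arrangement into corner and border, and the proof that it allows. We do not claim that the underlying rank 23 decomposition is inequivalent to known ones.

\begin{table}[p]
\centering\small
$\begin{array}{l@{\qquad}l@{\qquad}c}
\toprule
 & & \text{additions}\\
\midrule
t_0=a_1+a_2 & u_0=x_1+x_2 & 2\\
t_1=t_0+b_2 & u_1=u_0-y_2 & 2\\
t_2=t_1+b_1 & u_2=u_1-y_1 & 2\\[5pt]
M_0=a_1x_1 & M_1=b_1y_1 & \\
M_2=t_1u_1 & & \\
M_3=(a_2+b_2)u_0 & M_4=t_0(x_2-y_2) & 2\\
M_5=b_2u_2 & M_6=t_2y_2 & \\
M_7=c_1z_1 & M_8=c_1z_2 & \\
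M_9=c_2z_1 & M_{10}=c_2z_2 & \\[5pt]
v_0=M_2-M_0-M_3 & & 2\\
P_{11}=M_0+M_1 & P_{12}=v_0+M_6 & 2\\
P_{22}=M_4-v_0 & P_{21}=M_3-M_5-P_{22} & 3\\
C_{11}=P_{11}+M_7 & C_{12}=P_{12}+M_8 & 2\\
C_{21}=P_{21}+M_9 & C_{22}=P_{22}+M_{10} & 2\\
\bottomrule
\end{array}$
\caption{The corner, with 11 multiplications and 19 additions. The rows are executed from top to bottom, each from left to right.}
\label{tab:corner}
\end{table}

\begin{table}[p]
\centering\small
$\begin{array}{l@{\quad}l@{\quad}c}
\toprule
 & & \text{additions}\\
\midrule
t_3=a_3+c_3 & u_3=x_3-z_3 & 2\\
t_4=a_2+t_3 & u_4=x_2+u_3 & 2\\
t_5=b_2+b_3 & u_5=y_2+y_3 & 2\\
t_6=t_2-t_5 & u_6=u_2+u_5 & 2\\
t_7=t_4-t_6 & u_7=u_4-u_6 & 2\\[5pt]
M_{11}=t_4u_4 & M_{12}=t_5u_5 & \\
M_{13}=(t_3-b_2)u_6 & M_{14}=t_6(u_3+y_2) & 2\\
M_{15}=t_3(u_7+z_3) & M_{16}=(t_7-c_3)u_3 & 2\\
M_{17}=(c_2+t_4)z_3 & M_{18}=c_3(z_2-u_4) & 2\\
M_{19}=(a_3+b_3)(y_3-y_1) & M_{20}=(b_3-b_1)(y_3-x_3) & 4\\
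M_{21}=c_3(u_7+z_1) & M_{22}=(c_1-t_7)z_3 & 2\\[5pt]
v_1=M_{13}+M_{15}+M_5 & v_2=M_{14}+M_{16}-M_6 & 4\\
v_3=M_{11}-P_{22} & & 1\\
v_4=v_3-v_1 & v_5=v_3-v_2 & 2\\
C_{23}=v_4+M_{17} & C_{32}=v_5+M_{18} & 2\\
C_{33}=M_{12}+v_2-v_4 & & 2\\
C_{31}=C_{33}-(M_{15}+M_{19}-M_{21}) & C_{13}=C_{33}-(M_{16}+M_{20}-M_{22}) & 6\\
\bottomrule
\end{array}$
\caption{The border, with 12 multiplications and 39 additions. It reuses $t_2$, $u_2$, $M_5$, $M_6$ and $P_{22}$ from Table~\ref{tab:corner}.}
\label{tab:border}
\end{table}

\section{Proof of the Theorem}
The two tables contain $11+12=23$ multiplications, all of the required form, and $19+39=58$ additions. They contain no other operations. The formulas for $t_k$, $u_k$, $M_k$ and $v_k$ are definitions, and we must prove those for $P_{ij}$ and $C_{ij}$. The order of the factors in a product is never changed.

\subsection*{The Corner}
This is the classical part. The formula for $P_{11}$ is its definition. Since $t_1=a_1+(a_2+b_2)$,
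\[
v_0=a_1(u_1-x_1)+(a_2+b_2)(u_1-u_0)=a_1(x_2-y_2)-(a_2+b_2)y_2 .
\]
Adding $v_0$ to $M_6=(a_1+b_1+a_2+b_2)y_2$ gives $P_{12}$, and subtracting it from $M_4=(a_1+a_2)(x_2-y_2)$ gives $P_{22}$. Finally,
\[
M_3-M_5=a_2(x_1+x_2)+b_2(y_1+y_2)=P_{21}+P_{22}.
\]
The four entries $C_{ij}=P_{ij}+c_iz_j$ follow.

\subsection*{The Border}
\emph{Step 1: reusing $M_5$ and $M_6$.} We have $u_6+u_7=u_4=x_2+x_3-z_3$ and $t_6+t_7=t_4=a_2+a_3+c_3$. Collecting terms with a common factor gives
\begin{align*}
v_1&=t_3(u_6+u_7+z_3)+b_2(u_2-u_6)=t_3(x_2+x_3)-b_2(y_2+y_3),\\
v_2&=(t_6+t_7-c_3)u_3+(t_6-t_2)y_2=(a_2+a_3)u_3-(b_2+b_3)y_2 .
\end{align*}

\noindent\emph{Step 2: the entries $C_{23}$ and $C_{32}$.} The product $M_{11}=t_4u_4$ can be written in two ways,
\[
M_{11}=(a_2+t_3)(x_2+x_3)-t_4z_3=(a_2+a_3)(x_2+u_3)+c_3u_4 .
\]
Subtract $v_1+P_{22}$ from the first expression and $v_2+P_{22}$ from the second:
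\begin{align*}
v_4&=a_2(x_2+x_3)+b_2(y_2+y_3)-P_{22}-t_4z_3=P_{23}-t_4z_3,\\
v_5&=(a_2+a_3)x_2+(b_2+b_3)y_2-P_{22}+c_3u_4=P_{32}+c_3u_4 .
\end{align*}
Adding $M_{17}=(c_2+t_4)z_3$ and $M_{18}=c_3(z_2-u_4)$, respectively, gives $C_{23}$ and~$C_{32}$.

\medskip
\noindent\emph{Step 3: the entry $C_{33}$.} This is where $c_3z_3$ comes for free. By Steps 1 and 2,
\begin{align*}
M_{12}+v_2&=(a_2+a_3)(x_3-z_3)+(b_2+b_3)y_3\\
&=P_{23}+P_{33}-(t_4-c_3)z_3=v_4+C_{33}.
\end{align*}

\noindent\emph{Step 4: the entries $C_{31}$ and $C_{13}$.} Write $\bar a=a_3-a_1$, and likewise for the other five letters. The definitions give $u_6=x_1+x_2+\bar y$ and $t_6=a_1+a_2-\bar b$. Hence $u_7+z_3=\bar x-\bar y$ and $t_7-c_3=\bar a+\bar b$. Splitting $t_3=a_3+c_3$ in $M_{15}$ and $u_3=x_3-z_3$ in $M_{16}$, we get
\begin{align*}
M_{15}+M_{19}-M_{21}&=a_3(\bar x-\bar y)+(a_3+b_3)\bar y+c_3\bar z=C_{33}-C_{31},\\
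M_{16}+M_{20}-M_{22}&=(\bar a+\bar b)x_3+\bar b(y_3-x_3)+\bar cz_3=C_{33}-C_{13}.
\end{align*}
This proves the last row of Table~\ref{tab:border}, and with it the theorem. \qed

\clearpage

\newpage
\appendix

\section{The 58-algorithm in File Format}
The proof does not use this appendix. For readers who want to load the scheme into software, we list its coefficients in the layout of~\cite{MSS}. The columns correspond to $M_0,\dots,M_{22}$. The three blocks give the left factors, the right factors and the outputs, with the entries of $\mathbf A$, $\mathbf B$ and $\mathbf C$ taken row by row. As in~\cite{MSS}, all coefficients lie in $\{-1,0,1\}$.

{\footnotesize
\begin{verbatim}
 1  0  1  0  1  0  1  0  0  0  0  0  0  0  1  0 -1  0  0  0  0  0  1
 0  1  0  0  0  0  1  0  0  0  0  0  0  0  1  0 -1  0  0  0 -1  0  1
 0  0  0  0  0  0  0  1  1  0  0  0  0  0  0  0  0  0  0  0  0  0  1
 0  0  1  1  1  0  1  0  0  0  0  1  0  0  1  0  0  1  0  0  0  0  0
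 0  0  1  1  0  1  1  0  0  0  0  0  1 -1  0  0  0  0  0  0  0  0  0
 0  0  0  0  0  0  0  0  0  1  1  0  0  0  0  0  0  1  0  0  0  0  0
 0  0  0  0  0  0  0  0  0  0  0  1  0  1  0  1  1  1  0  1  0  0 -1
 0  0  0  0  0  0  0  0  0  0  0  0  1  0 -1  0  1  0  0  1  1  0 -1
 0  0  0  0  0  0  0  0  0  0  0  1  0  1  0  1  0  1  1  0  0  1 -1
#
 1  0  1  1  0  1  0  0  0  0  0  0  0  1  0 -1  0  0  0  0  0 -1  0
 0  0  1  1  1  1  0  0  0  0  0  1  0  1  0  0  0  0 -1  0  0  0  0
 0  0  0  0  0  0  0  0  0  0  0  1  0  0  1  1  1  0 -1  0 -1  1  0
 0  1  0  0  0 -1  0  0  0  0  0  0  0 -1  0  1  0  0  0 -1  0  1  0
 0  0 -1  0 -1 -1  1  0  0  0  0  0  1  0  1  0  0  0  0  0  0  0  0
 0  0  0  0  0  0  0  0  0  0  0  0  1  1  0 -1  0  0  0  1  1 -1  0
 0  0  0  0  0  0  0  1  0  1  0  0  0  0  0  0  0  0  0  0  0  1  0
 0  0  0  0  0  0  0  0  1  0  1  0  0  0  0  0  0  0  1  0  0  0  0
 0  0  0  0  0  0  0  0  0  0  0 -1  0  0 -1  0 -1  1  1  0  0 -1  1
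#
 1  1  0  0  0  0  0  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0
-1  0  1 -1  0  0  1  0  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0
 1  0 -1  1  1  1 -1  0  0  0  0 -1  1  1  1  1  0  0  0  0 -1  0  1
-1  0  1  0 -1 -1  0  0  0  1  0  0  0  0  0  0  0  0  0  0  0  0  0
 1  0 -1  1  1  0  0  0  0  0  1  0  0  0  0  0  0  0  0  0  0  0  0
-1  0  1 -1 -1 -1  0  0  0  0  0  1  0 -1  0 -1  0  1  0  0  0  0  0
 1  0 -1  1  1  1 -1  0  0  0  0 -1  1  1  1  0  1  0  0 -1  0  1  0
-1  0  1 -1 -1  0  1  0  0  0  0  1  0  0 -1  0 -1  0  1  0  0  0  0
 1  0 -1  1  1  1 -1  0  0  0  0 -1  1  1  1  1  1  0  0  0  0  0  0
\end{verbatim}
}

\end{document}
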